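# A Short Proof that Domain Randomization is Sample Efficient for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujinami, Lee, Matni and Pappas showed that domain randomization over a confidence ellipsoid learns the linear quadratic regulator (LQR) at the optimal asymptotic rate. We give a short, self-contained proof of their theorem. A telescoping sum turns the randomized objective into an exact least squares problem in the closed-loop response, and one linearization shows that its solution depends, to first order, only on the mean of the sampling distribution. No perturbation bound for the Riccati equation is needed. The argument also removes the variance term from the bound, and lowers the system-dependent factor in the burn-in time from $\|P\|^{11}(\|B\|\vee1)^{16}$ to $\|P\|^2$.

## 1. Introduction

A controller designed on a learned model must cope with the errors in that model. Domain randomization addresses this by optimizing performance on average over many plausible models (Tobin et al., 2017). One would like to know how much accuracy the averaging costs on the real system.

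The question has a precise form for the LQR. Data are drawn from the system
$$X_{t+1}=A(\theta^\star)X_t+B(\theta^\star)U_t+W_t, \tag{1}$$
with state in $\mathbb R^{d_X}$, input in $\mathbb R^{d_U}$, independent Gaussian noise, and unknown parameter $\theta^\star$. The feedback $U_t=KX_t$, applied to the system with parameter $\theta$, has cost
$$C(K,\theta)=\limsup_{T\to\infty}\frac1T\,\mathbf E\sum_{t=1}^T\big(\|X_t\|_Q^2+\|U_t\|_R^2\big).$$
Given a distribution $\mathcal D$ built from the data, domain randomization returns
$$K_{\mathsf{DR}}\in\operatorname*{argmin}_K\ \mathbf E_{\theta\sim\mathcal D}\,C(K,\theta). \tag{2}$$

The main theorem of Fujinami et al. (2025a) says that, for a suitable $\mathcal D$, the excess cost of (2) decays at the optimal rate. Their proof tracks how the Riccati solution, the optimal gain and its derivatives, the state covariance, and the cost Hessian vary with $\theta$. It uses ten perturbation lemmas, several resting on Simchowitz and Foster (2020), followed by a certainty equivalence bound and three lemmas about (2).

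### 1.1 Contributions

- **A shorter proof.** We replace this chain by a telescoping identity (Lemma 3), a small-gain estimate (Lemma 4), and a projection argument (Lemma 1). From outside we use only textbook LQR facts, Parseval's identity, a chi-square tail bound and a net of the sphere.
- **A sharper leading term.** The covariance of $\mathcal D$ does not enter the leading term. Domain randomization matches certainty equivalence to first order, including the constant.
- **A smaller burn-in time.** The analysis applies once the sampled parameters are within $1/(16\|P(\theta^\star)\|)$ of the truth. This radius is optimal up to a universal constant.

### 1.2 Related Work

**Domain Randomization.** The setting and the theorem are due to Fujinami et al. (2025a), whose proof is the only earlier one we know. We keep their idea of comparing $K_{\mathsf{DR}}$ with the optimal gain for the mean of $\mathcal D$. Later papers study how to compute solutions of (2) and its variants (Fujinami et al., 2025b, 2026; Nguyen-Le and Matni, 2026; Pasdar and Adib Yaghmaie, 2026).

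**Identification and Control.** Mania et al. (2019) and Simchowitz and Foster (2020) analyze certainty equivalence through Riccati perturbation. We follow the latter in measuring everything by $\|P\|$. Wagenmaker et al. (2021) identify the optimal instance-dependent rate. Our identification bound uses standard devices: covariance concentration as in Jedra and Proutiere (2020), and the Gaussian integration argument of Hsu et al. (2012).

**Robust Control.** Closed-loop responses and their affine constraint come from system level synthesis (Wang et al., 2019). Dean et al. (2020) combine them with a resolvent identity and a comparison with the true optimal gain, both of which we borrow, to bound the excess cost linearly in the model error. Newton et al. (2026) derive Riccati perturbation bounds from resolvent estimates. Small-gain arguments are classical (Zhou et al., 1996), as is the view of optimal control as a projection (Luenberger, 1969). The step we add is to complete the square for every sampled system using the costate of the true system.

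**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^*Mx$. The closed Euclidean ball is $\mathcal B(\theta,\varepsilon)$, and $x\vee y=\max\{x,y\}$. The letter $c$ and the constants in $O(\cdot)$ are universal.

## 2. Problem Formulation

The assumptions are those of Fujinami et al. (2025a). The true system is stabilizable, $W_t\sim\mathcal N(0,I)$, $Q\succeq I$ and $R=I$. The parameter $\theta$ is the vectorization of $\Theta=[A(\theta)\ \ B(\theta)]$. Put $m=d_X+d_U$, so that $\theta$ has dimension $d=d_Xm$.

For stabilizable $\theta$, let $P(\theta)$ be the positive definite Riccati solution and $K(\theta)$ the LQR gain. This gain is stabilizing and minimizes $C(\cdot,\theta)$ (Zhou et al., 1996). At $\theta^\star$ we abbreviate these objects as $A_\star,B_\star,P,K_\star$, and set
$$L_\star=A_\star+B_\star K_\star,\qquad p=\|P\|\ge1.$$
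The Riccati equation and the formula for the gain then read
$$Q=P-L_\star^\top PA_\star,\qquad K_\star^\top=-L_\star^\top PB_\star. \tag{3}$$

The excess cost is $\mathcal E(K)=C(K,\theta^\star)-C(K_\star,\theta^\star)$. Let $H\succeq0$ be half the Hessian of $\theta\mapsto\mathcal E(K(\theta))$ at $\theta^\star$, so that
$$\mathcal E(K(\theta))=\|\theta-\theta^\star\|_H^2+o(\|\theta-\theta^\star\|^2). \tag{4}$$
Fujinami et al. use the full Hessian in their main text and this normalization in their proofs. An upper bound with our $H$ covers both.

The data are $N$ independent trajectories of (1). Each has length $T\ge2$, starts at $X_1=0$, and uses independent inputs $U_t\sim\mathcal N(0,\Sigma_u)$ with $\Sigma_u\succ0$.

### 2.1 Controller Synthesis Approaches

Stack $X_t^n$ and $U_t^n$ into $Z_t^n\in\mathbb R^m$, and let $\hat\theta$ minimize $\sum_{n,t}\|X_{t+1}^n-\Theta Z_t^n\|^2$. The empirical and true Fisher information matrices are
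$$\hat F=\frac1N\sum_{n,t}Z_t^nZ_t^{n\top}\otimes I_{d_X},\qquad F=\mathbf E\hat F\succ0.$$
Fix $\delta\in(0,1)$, and put $\ell=\log(2/\delta)$ and $\lambda=\lambda_{\min}(F)$. The confidence ellipsoid is
$$G=\{\theta:\ \|\theta-\hat\theta\|_{N\hat F}^2\le16(d+\ell)\}.$$

- **Domain randomization (DR)** solves (2) with $\mathcal D$ uniform on $G$.
- **Certainty equivalence (CE)** uses $K(\hat\theta)$, which solves (2) for the point mass at $\hat\theta$.

## 3. Sample Efficiency Bounds

| Source | Leading term | Burn-in factor | Riccati perturbation bounds |
|---|---|---|---|
| Fujinami et al. (2025a) | $40(1+\ell/d)\operatorname{tr}(HF^{-1})/N$ | $p^{11}(\lVert B_\star\rVert\vee1)^{16}$ | Used |
| This paper | $8\operatorname{tr}(HF^{-1})/N$ | $p^2$ | Not used |

*Table 1: Bounds for DR. The burn-in factor multiplies $(d+\ell)/\lambda$. Both results also require an identification burn-in.*

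Theorem 1 of Fujinami et al. (2025a) states that, with probability at least $1-\delta$,
$$\mathcal E(K_{\mathsf{DR}})\le40\Big(1+\frac\ell d\Big)\frac{\operatorname{tr}(HF^{-1})}N+16\ell\,\frac{\|HF^{-1}\|}N+\frac{\operatorname{poly}(d,\|B_\star\|\vee1,p,\ell)}{(N\lambda)^{3/2}}, \tag{5}$$
provided that
$$N\ge N_{\mathsf{ID}}\ \vee\ c\,p^{11}(\|B_\star\|\vee1)^{16}\,\frac{d+\ell}\lambda. \tag{6}$$

Their $N_{\mathsf{ID}}$ is an unspecified polynomial in $\sum_{t=0}^{T-1}\|A_\star^t[I\ \ B_\star]\|$, $\|\Sigma_u\|$, $\|F\|$ and $1/\lambda$, times a factor of order $m+\ell$. That factor is suppressed in their main text and displayed in their Appendix C. We use the following explicit threshold of this form:
$$N_{\mathsf{ID}}=\frac{200^2g^2(m+\ell)}\lambda,\qquad g=(1\vee\|\Sigma_u\|)\bigg(1+\Big(\sum_{t=0}^{T-1}\|A_\star^t[I\ \ B_\star]\|\Big)^2\bigg).$$

### 3.1 Sample Efficiency of Domain Randomization

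We begin with a deterministic statement about arbitrary sampling distributions. Both results of this section are proved in Appendix D.

**Lemma 1.** *Let $0<\varepsilon\le1/(16p)$, and let $\mathcal D$ be supported on $\mathcal B(\theta^\star,\varepsilon)$ with mean $\bar\theta$. Then (2) has a minimizer. Every minimizer stabilizes all systems in this ball and satisfies*
$$\Big|\sqrt{\mathcal E(K_{\mathsf{DR}})}-\|\bar\theta-\theta^\star\|_H\Big|\le c\,p^2\varepsilon^{3/2}.$$
*Moreover, $\|H\|\le25p^3$.*

The reason is that $C(K,\theta)$ is the squared norm of a residual, plus a term free of $K$. To first order, the residual is a function of $K$ plus a linear function of $\theta-\theta^\star$. When its square is averaged, the gain interacts only with $\bar\theta$.

Adding a bound on $\|\hat\theta-\theta^\star\|_H$ gives the main result.

**Theorem 2.** *Suppose $N\ge N_{\mathsf{ID}}\vee2^{14}p^2(d+\ell)/\lambda$. With probability at least $1-\delta$, for every distribution $\mathcal D$ on $G$ with mean $\hat\theta$,*
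$$\mathcal E(K_{\mathsf{DR}})\le8\,\frac{\operatorname{tr}(HF^{-1})}N+8\ell\,\frac{\|HF^{-1}\|}N+c\,p^4\Big(\frac{d+\ell}{N\lambda}\Big)^{3/2}.$$

The uniform distribution on $G$ has mean $\hat\theta$, and $p\ge1$. Theorem 2 therefore gives (5) under (6).

The radius in Lemma 1 cannot be enlarged by more than a constant factor.

**Example 1.** Take a scalar system with $A_\star=Q=1$ and $B_\star=b\in(0,1]$. Then $p=\frac12+\sqrt{\frac14+b^{-2}}\le2/b$, so $\mathcal B(\theta^\star,3/p)$ contains a disc centered at $(A,B)=(1,0)$. Every gain $K$ has $A+BK>1$ on half of this disc. For the uniform distribution on the ball, the objective in (2) is thus infinite at every gain.

## 4. Discussion

- **Burn-in time.** Fujinami et al. ask whether the burn-in time of DR can be reduced without losing efficiency. Theorem 2 does so. Its factor $p^2$ is also below their factors $p^{10}$ for CE and $p^4$ for robust control.
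- **Small samples.** Theorem 2 applies equally to CE, so it does not explain the advantage of DR in their experiments with little data. That question remains open here.

## 5. Conclusion

Written in terms of closed-loop responses, domain randomized LQR is a least squares problem whose residual vanishes at the true system and its optimal gain. This fact localizes the minimizer and determines its first-order behavior, which is all that sample efficiency requires.

## Appendix A. Notation

Set
$$S=\begin{bmatrix}Q&0\\0&I\end{bmatrix}\succeq I,\qquad M_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad J=[I\ \ 0],\qquad\Delta=\Theta-\Theta^\star.$$
Note that $\|\Delta\|\le\|\Delta\|_F=\|\theta-\theta^\star\|$.

We work in the Hilbert space of square-summable sequences $V=(V_t)_{t\ge0}$ of real $m\times d_X$ matrices. Identify $V$ with $V(z)=\sum_tV_tz^t$, and define
$$\langle V,V'\rangle=\sum_t\operatorname{tr}(V_t^\top SV_t'),\qquad\|V\|_2^2=\langle V,V\rangle,\qquad\|V\|_\infty=\sup_{|z|<1}\|S^{1/2}V(z)\|.$$
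The same formulas apply with any number of columns. Multiplication by $z$ preserves $\|\cdot\|_2$. For a constant matrix $D$, Parseval's identity and $S\succeq I$ give
$$\begin{aligned}\|VDV'\|_2&\le\|VD\|_2\|V'\|_\infty\le\|V\|_2\|D\|\|V'\|_\infty,\\ \|VDV'\|_2&\le\|V\|_\infty\|D\|\|V'\|_2.\end{aligned}\tag{7}$$

The *response* of $K$ on $\theta$, whose closed-loop matrix is $L=\Theta M_K$, is
$$\Phi(K,\theta)=(M_KL^t)_{t\ge0}=M_K(I-zL)^{-1}.$$
Write $\Phi_\star=\Phi(K_\star,\theta^\star)$. We have $C(K,\theta)=\|\Phi(K,\theta)\|_2^2$, which is finite exactly when $K$ stabilizes $\theta$. In that case $P_K(\theta)=\sum_t\Phi_t^\top S\Phi_t$ is the unique solution of
$$P_K=M_K^\top SM_K+L^\top P_KL. \tag{8}$$
By (3), $P_{K_\star}(\theta^\star)=P$.

Responses satisfy $(J-z\Theta)\Phi(K,\theta)=I$. The difference of two stable responses on $\theta$ therefore lies in the closed subspace
$$\mathcal V_\theta=\{V:(J-z\Theta)V=0\}=\{V:\ JV_0=0,\ JV_{t+1}=\Theta V_t\text{ for all }t\}.$$
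Finally, the resolvent identity gives
$$\Phi(K,\theta')-\Phi(K,\theta)=z\,\Phi(K,\theta)(\Theta'-\Theta)\Phi(K,\theta'). \tag{9}$$

## Appendix B. Analysis of Closed-Loop Responses

Define a sequence $\Gamma(\Delta)$, linear in $\Delta$, and a *residual* $r$ by
$$\Gamma(\Delta)_t=S^{-1}\Delta^\top PL_\star^{t+1},\qquad r(K,\theta)=\Phi(K,\theta)-\Phi_\star+\Gamma(\Delta).$$
The next lemma does not require $\Delta$ to be small.

**Lemma 3 (Completing the square).**

*(a) $\|\Gamma(\Delta)\|_2\le p^{3/2}\|\Delta\|_F$.*

*(b) If $K$ stabilizes $\theta$, then*
$$C(K,\theta)=\|r(K,\theta)\|_2^2+2\operatorname{tr}P-\|\Phi_\star-\Gamma(\Delta)\|_2^2.$$

*(c) If $\theta$ is stabilizable, then $r(K(\theta),\theta)\perp\mathcal V_\theta$.*

*Proof.* (a) By (8), $L_\star^\top PL_\star\preceq P-I\preceq(1-1/p)P$. Hence
$$\|PL_\star^t\|^2\le p\,\|(L_\star^t)^\top PL_\star^t\|\le p^2(1-1/p)^t,$$
and these bounds sum to at most $p^3$.

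(b) The two equations in (3) say that $M_{K_\star}^\top S=PJ-L_\star^\top P\Theta^\star$. Consequently
$$\big(\Phi_\star-\Gamma(\Delta)\big)_t^\top S=(L_\star^t)^\top PJ-(L_\star^{t+1})^\top P\Theta.$$
If $V$ is square-summable and $JV_{t+1}=\Theta V_t$ for all $t$, the inner product telescopes:
$$\langle\Phi_\star-\Gamma(\Delta),V\rangle=\operatorname{tr}(PJV_0). \tag{10}$$
For $V=\Phi(K,\theta)$ the right side is $\operatorname{tr}P$. Expanding $\|r(K,\theta)\|_2^2$ now gives (b).

(c) By (10), $\Phi_\star-\Gamma(\Delta)\perp\mathcal V_\theta$. In particular $\Phi_\star\perp\mathcal V_{\theta^\star}$. This used only stabilizability of $\theta^\star$, so likewise $\Phi(K(\theta),\theta)\perp\mathcal V_\theta$. Subtracting gives (c). ∎

**Lemma 4 (Small gain).** *Suppose $K$ stabilizes $\theta$, $\|P_K(\theta)\|\le q$, and $\|\theta'-\theta\|\le1/(4q)$. Then $K$ stabilizes $\theta'$, and*
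$$\|\Phi(K,\theta')\|_\infty\le4q,\qquad\|\Phi(K,\theta')-\Phi(K,\theta)\|_2\le4q^{3/2}\|\theta'-\theta\|.$$

*Proof.* Let $L=\Theta M_K$, $L'=\Theta'M_K$ and $P_K=P_K(\theta)$. For $|z|\le1$ and a complex vector $x$, put $w=(I-zL)x$ and $y=S^{1/2}M_Kx$. Then $\|x\|\le\|M_Kx\|\le\|y\|$, and by (8),
$$\|y\|^2=\|x\|_{P_K}^2-\|Lx\|_{P_K}^2\le\|x\|_{P_K}^2-\|x-w\|_{P_K}^2\le2q\|y\|\|w\|.$$
It follows that
$$\|(I-zL')x\|\ge\|w\|-\|\Theta'-\Theta\|\,\|M_Kx\|\ge\frac{\|y\|}{4q}.$$
So $I-zL'$ is invertible on the closed unit disc, $L'$ is stable, and the first bound holds. The second follows from (9), (7), and $\|\Phi(K,\theta)D\|_2^2=\operatorname{tr}(D^\top P_KD)\le q\|D\|_F^2$. ∎

## Appendix C. Least Squares Analysis

We quote two standard facts.

- If $y$ is a centered Gaussian vector whose covariance has trace $1$ and norm at most $\kappa$, then for each $u>0$ we have $\big|\|y\|^2-1\big|\le2\sqrt{\kappa u}+2\kappa u$ with probability at least $1-2e^{-u}$ (Laurent and Massart, 2000, Lemma 1).
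- There is a set of at most $9^m$ unit vectors $v\in\mathbb R^m$ such that $\|D\|\le2\max_v|v^\top Dv|$ for every symmetric $D$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

**Lemma 5 (Identification).** *Let $N\ge N_{\mathsf{ID}}$ and $s=\sqrt{(d+\ell)/(N\lambda)}$. With probability at least $1-\delta$, we have $G\subseteq\mathcal B(\theta^\star,8s)$ and*
$$\|\hat\theta-\theta^\star\|_H\le\sqrt{\frac{5\big(\operatorname{tr}(HF^{-1})+\ell\|HF^{-1}\|\big)}N}+3\|H\|^{1/2}s^{3/2}.$$

*Proof.* Define
$$\Lambda=F^{-1/2}\hat FF^{-1/2},\qquad\xi=(NF)^{-1/2}\sum_{n,t}Z_t^n\otimes W_t^n.$$
When $\Lambda$ is invertible, the normal equations give $\hat\theta-\theta^\star=(NF)^{-1/2}\Lambda^{-1}\xi$.

*The matrix $\Lambda$.* The states are a convolution of the noises and inputs with kernel $A_\star^t[I\ \ B_\star]$. The covariance of a stacked trajectory $(Z_t^n)_{t\le T}$ therefore has norm at most $g$.

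Write $F=\Sigma\otimes I$. For a unit vector $v\in\mathbb R^m$, the Gaussian vector $(N^{-1/2}v^\top\Sigma^{-1/2}Z_t^n)_{n,t}$ has covariance of trace $1$ and norm at most $\kappa=g/(N\lambda)$. Apply the two facts with $u=3(m+\ell)$. Since $\kappa u\le1$ and $2\cdot9^me^{-u}\le\delta/2$, the event
$$\mathcal A=\{\|\Lambda-I\|\le\beta\},\qquad\beta=14\sqrt{\kappa(m+\ell)},$$
has probability at least $1-\delta/2$. From $N\ge N_{\mathsf{ID}}$ and $m\le d$ we get $\beta\le1/5$ and $\beta^2\le s$.

*The vector $\xi$.* Conditioning on the past at each time step shows that $\mathbf E\exp(v^\top\xi-\frac12v^\top\Lambda v)=1$ for every $v\in\mathbb R^d$. Hence $\mathbf E[\mathbf 1_{\mathcal A}e^{v^\top\xi}]\le e^{3\|v\|^2/5}$. Take $\Omega\succeq0$ with $\|\Omega\|=1$, and integrate over $v\sim\mathcal N(0,\frac5{12}\Omega)$:
$$\mathbf E\Big[\mathbf 1_{\mathcal A}\exp\big(\tfrac5{24}\|\xi\|_\Omega^2\big)\Big]\le\det(I-\Omega/2)^{-1/2}\le2^{\operatorname{tr}(\Omega)/2}.$$
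The last step uses $1-x/2\ge2^{-x}$ on $[0,1]$. As $\operatorname{tr}\Omega\ge1$ and $\frac{25}{24}>\frac32\log2$, Markov's inequality gives
$$\mathbf P\Big(\mathcal A\cap\big\{\|\xi\|_\Omega^2>5(\operatorname{tr}\Omega+\ell\|\Omega\|)\big\}\Big)\le\tfrac12e^{-\ell}=\delta/4.$$
By scaling, this holds for every $\Omega\succeq0$. Use it with $\Omega=I$ and with $\Omega=F^{-1/2}HF^{-1/2}$. The latter is symmetric and similar to $HF^{-1}$, so it has the same trace and no larger norm. With probability at least $1-\delta$, the event $\mathcal A$ and both bounds on $\xi$ hold.

*Conclusion.* On that event, split
$$\hat\theta-\theta^\star=(NF)^{-1/2}\xi+(NF)^{-1/2}(\Lambda^{-1}-I)\xi.$$
The $H$-norm of the first term is at most the square root in the statement. The Euclidean norm of the second is at most $\frac54\beta\sqrt5\,s\le3s^{3/2}$. This proves the stated inequality.

Also $\|\hat\theta-\theta^\star\|\le\frac54\sqrt5\,s\le3s$. Since $\hat F\succeq\frac45\lambda I$, every point of $G$ is within $\sqrt{20}\,s\le5s$ of $\hat\theta$. ∎

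## Appendix D. Proof of the Domain Randomization Upper Bound

### D.1 Proof of Lemma 1

Write $\mathcal B=\mathcal B(\theta^\star,\varepsilon)$ and $\eta=p^{3/2}\varepsilon$. By Lemma 4 with $q=p$ and Lemma 3(a), $K_\star$ stabilizes every $\theta\in\mathcal B$, with
$$\|\Phi(K_\star,\theta)\|_\infty\le4p,\qquad\|r(K_\star,\theta)\|_2\le5\eta. \tag{11}$$
The objective in (2) is a sum of nonnegative polynomials in $K$, so it is lower semicontinuous. It is at least $\|K\|_F^2$ and is finite at $K_\star$. Hence it has a minimizer.

Call $K$ *competitive* if $\mathbf E\,C(K,\theta)\le\mathbf E\,C(K_\star,\theta)$ for some distribution on $\mathcal B$. Every minimizer $K_{\mathsf{DR}}$ is competitive. So is $K(\theta)$ for each $\theta\in\mathcal B$, by taking a point mass.

**Step 1: Competitive gains have nearly the optimal response.** Let $K$ be competitive. Lemma 3(b) and (11) give $\mathbf E\|r(K,\theta)\|_2^2\le25\eta^2$. So $K$ stabilizes some $\theta_0\in\mathcal B$ with $\|r(K,\theta_0)\|_2\le5\eta$, and then $\|\Phi(K,\theta_0)-\Phi_\star\|_2\le6\eta$. For every unit vector $x$,
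$$\|x\|_{P_K(\theta_0)}=\|\Phi(K,\theta_0)x\|_2\le\sqrt p+6\eta\le\tfrac{11}8\sqrt p\le\sqrt{2p}.$$
The ball has diameter at most $1/(8p)$, so Lemma 4 applies at $\theta_0$ with $q=2p$. Thus $K$ stabilizes every $\theta\in\mathcal B$, and
$$\|\Phi(K,\theta)\|_\infty\le8p,\qquad\|\Phi(K,\theta)-\Phi_\star\|_2\le29\eta,\qquad\|r(K,\theta)\|_2\le30\eta. \tag{12}$$

**Step 2: The residual separates.** For competitive $K$, define
$$Y_K=\Phi(K,\theta^\star)-\Phi_\star\in\mathcal V_{\theta^\star},\qquad\Psi(\Delta)=z\,\Phi_\star\Delta\Phi_\star+\Gamma(\Delta).$$
Lemma 3(b) at $\theta^\star$ gives $\mathcal E(K)=\|Y_K\|_2^2$. The map $\Psi$ is linear, and (7), (11) and Lemma 3(a) give $\|\Psi(\Delta)\|_2\le5p^{3/2}\|\Delta\|_F$. By (9),
$$r(K,\theta)-Y_K-\Psi(\Delta)=z\,Y_K\Delta\Phi(K,\theta)+z\,\Phi_\star\Delta\big(\Phi(K,\theta)-\Phi_\star\big).$$
Bounding the right side by (7), (11) and (12), we find for all $\theta\in\mathcal B$ that
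$$\|r(K,\theta)-Y_K-\Psi(\Delta)\|_2=O(p\varepsilon\eta). \tag{13}$$

**Step 3: Point masses.** Let $\Pi$ be the orthogonal projection onto $\mathcal V_{\theta^\star}$. Fix $\theta\in\mathcal B$, and put
$$r=r(K(\theta),\theta),\qquad V=\Pi r,\qquad V'=V+z\,\Phi(K_\star,\theta)\Delta V.$$
Since $(J-z\Theta)V=-z\Delta V$ and $(J-z\Theta)\Phi(K_\star,\theta)=I$, we have $V'\in\mathcal V_\theta$. Lemma 3(c), followed by (7), (11) and (12), gives
$$\|V\|_2^2=\langle r,V\rangle=\langle r,V-V'\rangle\le30\eta\cdot4p\varepsilon\,\|V\|_2.$$
So $\|\Pi r\|_2=O(p\varepsilon\eta)$. Applying $\Pi$ inside (13) yields
$$\|Y_{K(\theta)}+\Pi\Psi(\Delta)\|_2=O(p\varepsilon\eta)=O(p^{5/2}\varepsilon^2). \tag{14}$$

In particular, we may use (14) with $\varepsilon=\|\theta-\theta^\star\|\to0$. This shows that $\mathcal E(K(\theta))=\|\Pi\Psi(\Delta)\|_2^2+o(\|\Delta\|_F^2)$. Comparing quadratic forms with (4), we obtain
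$$\|\Pi\Psi(\Delta)\|_2=\|\theta-\theta^\star\|_H\quad\text{for all }\theta. \tag{15}$$
The bound on $\Psi$ now gives $\|H\|\le25p^3$.

**Step 4: Averaging.** Let $\bar\Delta=\mathbf E_{\mathcal D}\Delta$. For competitive $K$, (12) and (13) imply
$$\|r(K,\theta)\|_2^2=\|Y_K+\Psi(\Delta)\|_2^2+O(p\varepsilon\eta^2).$$
Average over $\mathcal D$. As $\Psi$ is linear and $Y_K\in\mathcal V_{\theta^\star}$, the cross term becomes $2\langle Y_K,\Pi\Psi(\bar\Delta)\rangle$. By Lemma 3(b),
$$\mathbf E_{\mathcal D}\,C(K,\theta)=\|Y_K+\Pi\Psi(\bar\Delta)\|_2^2+a_{\mathcal D}+O(p^4\varepsilon^3),$$
where $a_{\mathcal D}$ does not depend on $K$.

The left side is no larger at $K_{\mathsf{DR}}$ than at $K(\bar\theta)$, and both gains are competitive. Using (14) at $\bar\theta\in\mathcal B$, and $p\varepsilon\le1$, we conclude that
$$\|Y_{K_{\mathsf{DR}}}+\Pi\Psi(\bar\Delta)\|_2^2=O(p^5\varepsilon^4+p^4\varepsilon^3)=O(p^4\varepsilon^3).$$
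The lemma follows from the triangle inequality, (15), and $\mathcal E(K_{\mathsf{DR}})=\|Y_{K_{\mathsf{DR}}}\|_2^2$. ∎

### D.2 Proof of Theorem 2

Work on the event of Lemma 5. The burn-in condition gives $8s\le1/(16p)$, so Lemma 1 applies with $\varepsilon=8s$ and $\bar\theta=\hat\theta$. Since $\|H\|\le25p^3$, the two lemmas give
$$\sqrt{\mathcal E(K_{\mathsf{DR}})}\le\sqrt{\frac{5\big(\operatorname{tr}(HF^{-1})+\ell\|HF^{-1}\|\big)}N}+O(p^2s^{3/2}).$$
Squaring with $(a+b)^2\le\frac85a^2+\frac83b^2$ proves the theorem. ∎
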